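\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,enumitem}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Fl}{\mathrm{Fluc}}
\newcommand{\brho}{\bar\rho}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sharp Risk Bounds of Multi-Pass SGD for Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

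\begin{abstract}
In least squares, the excess risk of multi-pass stochastic gradient descent (SGD) is the excess risk of gradient descent (GD) plus a fluctuation error. The first term is now well understood. For the second, Zou, Wu, Braverman, Gu and Kakade (2022) proved a problem-dependent upper bound and asked for a lower bound. Later work gave two-sided bounds for power-law spectra, with a logarithmic gap and over a limited horizon. We prove two-sided bounds for every covariance spectrum $(\lambda_a)$, every iteration number $t$, and every stepsize $\eta\le c/\sum_a\lambda_a$. For sub-Gaussian data with noise variance $\sigma^2$ and bounded signal-to-noise ratio, the risk of SGD is of the order of the risk of GD plus
\[
\sigma^2\eta\, e^{-\Theta(\rho\eta t)}\sum_a\lambda_a\min\{1,\eta t\lambda_a\},
\]
where $\rho$ is an explicit tail sum of the spectrum divided by the sample size. No logarithmic factor is lost. We also treat general stepsize schedules. For polynomially decaying spectra and an isotropic prior, we determine the order of the risk at every signal-to-noise ratio, and hence the gradient complexity of SGD.
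\end{abstract}

\section{Introduction}
\emph{Stochastic gradient descent} (SGD) is usually run for many passes over a fixed training set. Each of its steps is much cheaper than a step of \emph{gradient descent} (GD), but it adds noise to the iterates. Whether this trade is favorable depends on how much of that noise reaches the test error.

For least squares, the excess risk of multi-pass SGD splits exactly into the excess risk of GD and a nonnegative \emph{fluctuation error} \citep{zou2022}. Matching upper and lower bounds for GD were recently obtained by \citet{kim2026}, so the fluctuation error is the remaining unknown. For general covariance, \citet{zou2022} bounded it from above and left a problem-dependent lower bound open. The obstacle they identified is that the empirical and population covariances do not commute. \citet{lin2025} and \citet{chen2026} later obtained lower bounds for Gaussian data with a power-law spectrum. These match the upper bounds up to a logarithmic factor, and hold when the sum of the stepsizes is at most of the order of the sample size $n$.

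This paper gives two-sided bounds without any condition on the spectrum. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item For a constant stepsize, we bound the fluctuation error from both sides at every iteration number (Theorem~\ref{thm:const}). At bounded signal-to-noise ratio, this determines the risk of SGD relative to that of GD, up to constant factors and the constant in one exponent (Corollary~\ref{cor:risk}). The upper bound improves the excess risk bound of \citet{zou2022} on every instance, and the lower bound answers their question.
\item We extend the bounds to arbitrary stepsize schedules (Theorem~\ref{thm:sched}). For power-law spectra they match for every schedule, up to the time at which the training data are fitted. For polynomially decaying schedules they match for general spectra. The ground truth need not follow a prior.
\item We analyze the vector of squared training residuals in place of the error matrix. Two estimates drive the proof. One is a fourth-moment inequality for the empirical distribution, which allows stepsizes of order $1/\tr(H)$, where $H$ is the data covariance. The other bounds the effect of a rank-one perturbation on a GD filter, in an arbitrary norm.
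\end{itemize}
Consider the spectrum $\lambda_a=a^{-1-r}$, which is the running example of \citet{zou2022}. The cost for constant-stepsize SGD to reach the optimal risk of GD is as follows.
\begin{itemize}[leftmargin=*]
\item \emph{Iteration Complexity:} $\Theta(n^{1+r/(1+r)})$ steps are necessary and sufficient. The bound of \citet{zou2022} is $\tilde O(n^{1+\max\{1/2,\,r/(1+r)\}})$.
\item \emph{Gradient Complexity:} SGD saves a factor of exactly $\Theta(n^{1/(1+r)})$ over GD.
\end{itemize}

\paragraph{Notations.}
The letters $c,C$ denote positive constants that depend only on the sub-Gaussian constant of the data, and may change from line to line. In the corollaries they may also depend on the exponents $r,p$ and on the constants in the hypotheses. We write $f\lesssim g$ for $f\le Cg$, and $f\eqsim g$ for $f\lesssim g\lesssim f$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_H^2=v^\top Hv$. For $u,v\in\RR^n$ we use the normalized quantities
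\[
|u|_p=\Big(\frac1n\sum_i|u(i)|^p\Big)^{1/p},\qquad \la u,v\ra_n=\frac1n u^\top v .
\]
Squares, maxima and inequalities of vectors are entrywise. We write $\mathbf 1[M\le\theta]$ for the spectral projector of a symmetric matrix $M$ onto its eigenvalues that are at most $\theta$.

\section{Related Work}
\paragraph{Optimization.}
The last iterate of constant-stepsize SGD converges on interpolating problems; see \citet{varre2021} and \citet{schliserman2026} for rates. Applied to the empirical distribution, such results control the training loss. The fluctuation error is measured in the population norm and needs a separate analysis.

\paragraph{Risk Bounds for Multi-Pass SGD.}
The comparison of SGD with GD was used by \citet{lin2017} and \citet{pillaud2018} to prove minimax rates under source and capacity conditions. The works closest to ours are \citet{zou2022}, \citet{lin2025} and \citet{chen2026}, which we discuss in Section~\ref{sec:main}. In high-dimensional limits, the dynamics can be described exactly by Volterra or mean-field equations \citep{paquette2022,fan2026}. The convolution in Theorem~\ref{thm:sched} has the same form as the noise term in those Volterra equations, and in the functional scaling laws for single-pass SGD \citep{li2025}. Our bounds lose constant factors, but they hold at finite $n$ and in any dimension.

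\paragraph{Risk Bounds for GD.}
\citet{wu2025} proved ridge-type bounds for GD without a prior on the ground truth. \citet{kim2026} gave bounds that are tight at bounded signal-to-noise ratio. Either can be substituted into Corollary~\ref{cor:risk}. Our proofs do not use them.

\paragraph{Uniform Stability.}
Stability arguments \citep{hardt2016} and their on-average refinements \citep{vary2026} apply to more general losses. They give upper bounds, and do not identify the difference between SGD and GD on a given instance.

\section{Problem Setup}
Let $x$ be a feature vector in a separable Hilbert space and let $y\in\RR$ be its response. The covariance $H=\EE[xx^\top]$ has finite, nonzero trace and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We work in its eigenbasis, and in finite dimension we append zero eigenvalues. The excess risk is $\cE(w)=\frac12\|w-w^*\|_H^2$. We observe $n$ independent samples $(x_i,y_i)$, stacked into $X$ and $\mathbf y$, and we set
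\[
\Sigma=X^\top X/n,\qquad A=XX^\top/n .
\]

\paragraph{Multi-Pass SGD.}
Given positive stepsizes $\eta_0,\dots,\eta_{t-1}$ and independent uniform indices $i_k\in[n]$, let
\[
w_0=0,\qquad w_{k+1}=w_k+\eta_k(y_{i_k}-x_{i_k}^\top w_k)\,x_{i_k}.
\]

\paragraph{GD.}
With the same stepsizes, let $\hat w_0=0$ and $\hat w_{k+1}=\hat w_k+\eta_kX^\top(\mathbf y-X\hat w_k)/n$.

\paragraph{Notations and Assumptions.}
Throughout, we assume A, B, and one of C and C$'$ below. We also assume that $n\ge C$ and $\max_k\eta_k\le c/\tr(H)$.
\begin{assumption}\label{ass}
The data satisfy the following.
\begin{itemize}
\item[A.] $x=H^{1/2}z$, where the coordinates of $z$ are independent, centered, of unit variance, and have sub-Gaussian norm bounded by a constant.
\item[B.] $y=x^\top w^*+\epsilon$, where $\epsilon$ is centered, has variance $\sigma^2$, and is independent of $(x,w^*)$.
\item[C.] $w^*\sim\mathcal N(0,\omega^2I)$, independently of $X$.
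\item[C$'$.] $w^*$ is deterministic, or is independent of $X$ with $\EE\|w^*\|_H^2<\infty$.
\end{itemize}
\end{assumption}
Conditions A, B and C are those of \citet{zou2022}. We do not need their interpolation assumption.

Let $L$ be a sufficiently large integer constant and let $m=\lfloor n/L\rfloor$. Define
\begin{gather*}
\tau=\sum_{k<t}\eta_k,\qquad s_k=\sum_{k<j<t}\eta_j,\qquad \Phi(\tau)=\sum_a\lambda_a\min\{1,\tau\lambda_a\},\\
\rho=\frac1n\sum_{a>Ln}\lambda_a,\qquad \brho=\lambda_m+\frac1n\sum_{a>m}\lambda_a,\qquad \chi=\frac{\brho+1/\tau}{\rho+1/\tau}.
\end{gather*}
Up to constants, all eigenvalues of $A$ will be at least $\rho$, and most will be at most $\brho$. The definitions give
\begin{equation}\label{eq:rho}
\rho\le\brho\le\rho+(L+1)\lambda_m,\qquad n\brho\lesssim\sum_a\min\{\lambda_a,\lambda_m\}\le\tr(H).
\end{equation}
We call $\tau$ \emph{regular} if $\lambda_m\le\rho+1/\tau$. In that case $\chi\lesssim1$. Regularity follows from the type of condition under which GD is analyzed by \citet{wu2025} and \citet{kim2026}, namely that
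$2L\lambda_{k+1}\le1/\tau+n^{-1}\sum_{a>k}\lambda_a$ for some $k<m$. Indeed, the right side is at most $1/\tau+\rho+L\lambda_{k+1}$. For power-law spectra, $\rho\eqsim\brho$, so $\chi\lesssim1$ for every $\tau$.

Unless stated otherwise, $\EE$ is conditional on $X$, and averages over the indices $i_k$, the noise and $w^*$. The \emph{signal level} $\beta^2$ and the phrase \emph{with high probability} have the following meanings.
\begin{itemize}[leftmargin=*]
\item Under C, $\beta^2=\omega^2\tr(H)$. Statements hold with probability at least $1-\exp(-cn^{1/10})$ over $X$, simultaneously for all $t$ and all stepsizes.
\item Under C$'$, $\beta^2=\chi\log(1/\delta)\,\EE\|w^*\|_H^2$ for any chosen $\delta\in[e^{-n},1/2]$. Statements hold for each fixed schedule with probability at least $1-\delta-\exp(-cn^{1/10})$.
\end{itemize}

\section{Main Results}\label{sec:main}
The mean of $w_t$ over the indices $i_k$ is $\hat w_t$. This gives the decomposition of \citet{zou2022}:
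\begin{equation}\label{eq:decomp}
\EE\,\cE(w_t)=\EE\,\cE(\hat w_t)+\Fl,\qquad \Fl:=\tfrac12\EE\|w_t-\hat w_t\|_H^2 .
\end{equation}
Our main theorem bounds the last term from both sides.

\begin{theorem}[Fluctuation error, constant stepsize]\label{thm:const}
Let $\eta_k=\eta\le c/\tr(H)$ and $t\ge1$, so that $\tau=\eta t$. With high probability,
\begin{equation}\label{eq:main}
\sigma^2\,\eta\,\Phi(\tau)\,e^{-C\brho\tau}\ \lesssim\ \Fl\ \lesssim\ (\sigma^2+\beta^2)\,\eta\,\Phi(\tau)\,e^{-c\rho\tau}.
\end{equation}
Under Assumption~\ref{ass}C we also have
\begin{equation}\label{eq:snr}
\Fl\lesssim\sigma^2\,\eta\,\Phi(\tau)\,e^{-c\rho\tau}+\omega^2\sum_a\min\{\lambda_a,\ \brho+1/\tau\}.
\end{equation}
\end{theorem}

Thus a direction with eigenvalue $\lambda_a$ accumulates error linearly until $\tau\eqsim1/\lambda_a$, and then saturates at $\sigma^2\eta\lambda_a$. Once $\tau$ exceeds $1/\rho$, the labels are being interpolated and the error decays exponentially. The bound \eqref{eq:snr} is useful when the signal is much larger than the noise.

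The rates $\rho$ and $\brho$ can differ. This matters only when GD already has risk at least of order $\sigma^2$, so the distinction disappears from the total risk.

\begin{corollary}[Risk of multi-pass SGD]\label{cor:risk}
Let $\eta_k=\eta$ and $\beta^2\lesssim\sigma^2$. For every spectrum and every $t\ge1$, with high probability,
\[
\EE\,\cE(\hat w_t)+\sigma^2\eta\,\Phi(\tau)e^{-C\rho\tau}\ \lesssim\ \EE\,\cE(w_t)\ \lesssim\ \EE\,\cE(\hat w_t)+\sigma^2\eta\,\Phi(\tau)e^{-c\rho\tau}.
\]
\end{corollary}

The next theorem allows any schedule, monotone or not. We use the convention $1/0=\infty$.

\begin{theorem}[Fluctuation error, general stepsizes]\label{thm:sched}
With high probability,
\begin{align*}
\Fl&\lesssim(\sigma^2+\beta^2)\,e^{-c\rho\tau}\sum_{k<t}\eta_k^2\sum_a\min\{\lambda_a,\ \brho+1/s_k\}^2,\\
\Fl&\gtrsim\sigma^2\,e^{-C\brho\tau}\sum_{k<t}\eta_k^2\sum_a\lambda_a^2\,e^{-C\lambda_as_k}.
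\end{align*}
\end{theorem}

The two bounds match when either the schedule or the spectrum is polynomial.

\begin{corollary}\label{cor:sched}
Suppose that $\beta^2\lesssim\sigma^2$. The following hold with high probability.
\begin{enumerate}[label=(\alph*)]
\item If $\eta_k=\eta(1-k/t)^p$ for a constant $p\ge0$, and $\brho\tau\lesssim1$, then for any spectrum
\[
\Fl\eqsim\frac{\sigma^2}{t}\sum_a\min\big\{(\tau\lambda_a)^2,\ (\tau\lambda_a)^{1/(p+1)}\big\}.
\]
\item If $\lambda_a\eqsim a^{-1-r}$ for a constant $r>0$, and $\tau\lesssim n^{1+r}$, then for any schedule
\[
\Fl\eqsim\sigma^2\sum_{k<t}\eta_k^2\,(1+s_k)^{-(1+2r)/(1+r)}.
\]
\end{enumerate}
\end{corollary}

\paragraph{Comparison with Existing Results.}
In the excess risk bound of \citet{zou2022}, the fluctuation term is
\[
(\sigma^2+\omega^2\tr H)\,\eta\,\Big[\tr(H)\log t\log n+\frac{\log^{5/2}n}{\sqrt n}\Big(k^*\log t+\tau\sum_{a>k^*}\lambda_a\Big)\Big],
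\]
where $k^*$ is an effective dimension. Theorem~\ref{thm:const} replaces the whole bracket by $\Phi(\tau)e^{-c\rho\tau}$, which is at most $\tr(H)$. Their bound in terms of the norm of the interpolator decays like $(\log t)/t$ for large $t$, while ours decays exponentially when $\rho>0$.

\citet{lin2025} study Gaussian power-law data with $\sigma^2\eqsim1$, and geometrically decaying stepsizes with $\eta_0\lesssim1/\log n$. They prove the upper bound $\eta_0\tau^{-r/(1+r)}(1+\tau/n)\log n$, and the lower bound $\eta_0\tau^{-r/(1+r)}$ for $\tau\lesssim n$. They also ask whether the stepsize condition can be relaxed. For their schedule, Corollary~\ref{cor:sched}(b) gives $\Fl\eqsim\eta_0\tau^{-r/(1+r)}$ throughout $1\lesssim\tau\lesssim n^{1+r}$, and it allows a constant $\eta_0$. \citet{chen2026} treat warmup--stable--decay schedules with mini-batches, for $\tau\lesssim n/\log n$ and with a gap of $\log n$. Both papers consider a sketched model and average over $X$, whereas our bounds hold in probability over $X$.

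For a polynomial spectrum and the isotropic prior, we need no condition on the signal-to-noise ratio.

\begin{corollary}\label{cor:poly}
Let Assumption~\ref{ass}C hold, let $\lambda_a=a^{-1-r}$ for a constant $r>0$, and let $\eta_k=\eta$. With high probability, for all $\omega,\sigma\ge0$ and $1\le\tau\le n^{1+r}$,
\begin{align*}
\EE\,\cE(\hat w_t)&\eqsim\omega^2\tau^{-r/(1+r)}+\sigma^2\tau^{1/(1+r)}/n,\\
\EE\,\cE(w_t)&\eqsim\omega^2\tau^{-r/(1+r)}+\sigma^2\tau^{1/(1+r)}/n+\sigma^2\eta .
\end{align*}
Both risks are $\gtrsim\omega^2$ for $\tau<1$, and $\gtrsim\sigma^2$ for $\tau>n^{1+r}$.
\end{corollary}

\paragraph{Iteration Complexity.}
Take $\omega^2\eqsim\sigma^2\eqsim1$, and recall that $\eta\le c/\tr(H)$. The best risk of GD is of order $n^{-r/(1+r)}$. By Corollary~\ref{cor:poly}, SGD attains this order if and only if $\tau\eqsim n$ and $\eta\lesssim n^{-r/(1+r)}$. It therefore needs $\Theta(n^{1+r/(1+r)})$ iterations, against $\Theta(n)$ for GD. For $r<1$ this is polynomially smaller than the bound $\tilde O(n^{3/2})$ of \citet{zou2022}. For $r\ge1$ it shows that their exponent is optimal.

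\paragraph{Gradient Complexity.}
In the same setting GD evaluates $\Theta(n^2)$ stochastic gradients. Constant-stepsize SGD is thus cheaper by a factor of $\Theta(n^{1/(1+r)})$, for every $r>0$.

\section{Overview of the Proof Technique}
This section states the main lemmas and derives Theorem~\ref{thm:sched} from them. The remaining proofs are in the appendices. We work on an event $\cG$, defined in Appendix~\ref{app:design}, that depends only on $X$.

Write the $a$-th column of $X$ as $\sqrt{\lambda_a}\,z_a$ with $z_a\in\RR^n$. When $\lambda_a=0$, let $z_a$ be an independent standard Gaussian vector, regarded as part of $X$. Then $A=\sum_a\lambda_az_az_a^\top/n$, and we put $A^{(a)}=A-\lambda_az_az_a^\top/n$. Define
\[
P_{j:k}=\prod_{l=j}^{k-1}(I-\eta_l\Sigma),\qquad Q_{j:k}=\prod_{l=j}^{k-1}(I-\eta_lA),
\]
so that $XP_{j:k}=Q_{j:k}X$. We also use the maps
\[
\cS(u)=\frac1n\sum_iu(i)\,x_ix_i^\top,\qquad \cD(B)=(x_i^\top Bx_i)_{i\le n}.
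\]
The empirical fourth-moment operator of \citet{zou2022} is $\cS\circ\cD$. We compose the two maps in the other order, which produces nonnegative matrices acting on $\RR^n$.

\subsection{An Exact Formula for the Fluctuation Error}
Let $r_k=\mathbf y-Xw_k$. The vectors $\xi_k=r_k(i_k)x_{i_k}-X^\top r_k/n$ are martingale differences, and
\[
w_{k+1}-\hat w_{k+1}=(I-\eta_k\Sigma)(w_k-\hat w_k)+\eta_k\xi_k .
\]
Let $E_k=\EE[(w_k-\hat w_k)(w_k-\hat w_k)^\top]$. Let $u_k=\EE\,r_k^2$ and $g_k=\EE(Q_{0:k}\mathbf y)^2$ be the mean squared residuals of SGD and GD. Then
\begin{equation}\label{eq:rec}
u_k=g_k+\cD(E_k),\qquad E_{k+1}\preceq(I-\eta_k\Sigma)E_k(I-\eta_k\Sigma)+\eta_k^2\cS(u_k).
\end{equation}
With $B_k=Q_{k+1:t}XHX^\top Q_{k+1:t}$, orthogonality of the martingale differences gives
\begin{equation}\label{eq:exact}
\Fl=\frac12\sum_{k<t}\eta_k^2\,\EE\,q_k(r_k),\qquad q_k(v)=\la b_k,v^2\ra_n-\frac{v^\top B_kv}{n^2}.
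\end{equation}
Here $b_k$ is the diagonal of $B_k$:
\begin{equation}\label{eq:b}
b_k(i)=\|P_{k+1:t}x_i\|_H^2=\sum_a\lambda_a^2\,(Q_{k+1:t}z_a)(i)^2 .
\end{equation}
The quadratic form $q_k$ is a variance, so it is positive semidefinite.

\subsection{Bounding the Training Residuals}
We first factor out the decay caused by interpolation. On $\cG$ we have $A^{(a)}\succeq2\nu I$ for all $a$, where $\nu=c\rho$, and $\eta_k\|A\|\le1/4$. Let $A'=A-\nu I$, and let $\Sigma'=\Sigma-\nu I$ on the range of $\Sigma$. On that range, $\Sigma/2\preceq\Sigma'\preceq\Sigma$. Set
\[
\eta_k'=\frac{\eta_k}{1-\eta_k\nu}\in[\eta_k,2\eta_k],\qquad \alpha_k=\prod_{j<k}(1-\eta_j\nu)^2 .
\]
Then $I-\eta_kA=(1-\eta_k\nu)(I-\eta_k'A')$ and $\alpha_t\le e^{-2\nu\tau}$. Define $P'$ and $Q'$ using $\eta'$, $\Sigma'$ and $A'$, and define $b_k'$ from them by \eqref{eq:b}. Thus $b_k=(\alpha_t/\alpha_{k+1})b_k'$.

The usual stability condition $\eta\max_i\|x_i\|^2\lesssim1$ can fail by a factor $\log n$ at our stepsizes. The following inequality replaces it.

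\begin{lemma}\label{lem:fourth}
On $\cG$, every symmetric $B$ of finite rank satisfies $|\cD(B)|_2^2\lesssim\tr(H)\tr(B\Sigma B)$.
\end{lemma}

It implies that an envelope for the residuals of GD yields one for the residuals of SGD.

\begin{lemma}\label{lem:env}
On $\cG$, suppose that $g_k\le\alpha_k\bar g$ for all $k\le t$. Then there is a vector $\bar u$ with $|\bar u|_2\le2|\bar g|_2$ such that $u_k\le\alpha_k\bar u$ for all $k\le t$.
\end{lemma}

\begin{lemma}\label{lem:gd}
With high probability, there is a vector $\bar g$ with $|\bar g|_2\lesssim\sigma^2+\beta^2$ such that $g_k\le\alpha_k\bar g$ for all $k\le t$.
\end{lemma}

\subsection{Bounding the Fluctuation Error: Proof of Theorem~\ref{thm:sched}}
Formula \eqref{eq:b} lets us treat one eigendirection of $H$ at a time, so that $\|\Sigma-H\|$ never enters. We remove $z_a$ from $A$, as \citet{bartlett2020} do for the inverse and \citet{kim2026} do for spectral filters. Since $b_k$ is paired with $\bar u$, we need to bound $Qz_a$ in $\ell_4$. The next lemma does this in any norm.

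\begin{lemma}\label{lem:rankone}
Let $M=M_0+vv^\top$ with $M_0\succeq0$. Let $\gamma_0,\dots,\gamma_{J-1}>0$ satisfy $\gamma_j\|M\|\le1$, and let $s=\sum_j\gamma_j$. For any norm $|\cdot|$,
\[
\Big|\prod_{j<J}(I-\gamma_jM)\,v\Big|\le\frac{12\,\max_\theta\big|\mathbf 1[M_0\le\theta]\,v\big|}{1+v^\top(M_0+s^{-1}I)^{-1}v}.
\]
\end{lemma}

For our design it gives the following upper bound.

\begin{lemma}\label{lem:kernel}
On $\cG$, for $q\in\{1,2\}$, $j\le k$ and $s=\sum_{l=j}^{k-1}\eta_l$,
\[
\sum_a\lambda_a^q\,|Q'_{j:k}z_a|_4^2\lesssim\sum_{a:\lambda_a>0}\lambda_a^{q-2}\min\{\lambda_a,\ \brho+1/s\}^2 .
\]
The same bound holds with $Q$ in place of $Q'$.
\end{lemma}

For the lower bound, we show that the coordinate vectors $e_i\in\RR^n$ and the columns $z_a$ keep a constant fraction of their mass on small eigenvalues of $A$.

\begin{lemma}\label{lem:mass}
On $\cG$, we have $\|\mathbf 1[A\le C\brho]\,e_i\|^2\ge1/8$ for all $i$. Moreover,
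\[
\|\mathbf 1[A\le C(\lambda_a+\brho)]\,z_a\|^2\ge n/8
\]
for all $a$ in a set $\cA\supseteq[m]$ that satisfies $\sum_{a\in\cA,\,a>m}\lambda_a^2\ge\frac12\sum_{a>m}\lambda_a^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sched}]
Drop the negative term in \eqref{eq:exact} and apply Lemmas~\ref{lem:env} and~\ref{lem:gd}. Since $\eta_k^2\alpha_k/\alpha_{k+1}=(\eta_k')^2$,
\begin{equation}\label{eq:upper}
\Fl\le\frac{\alpha_t}{2}\Big\la\bar u,\sum_{k<t}(\eta_k')^2b_k'\Big\ra_n\lesssim(\sigma^2+\beta^2)\,e^{-2\nu\tau}\,\Big|\sum_{k<t}(\eta_k')^2b_k'\Big|_2 .
\end{equation}
By \eqref{eq:b}, $|b_k'|_2\le\sum_a\lambda_a^2|Q'_{k+1:t}z_a|_4^2$. Lemma~\ref{lem:kernel} now gives the upper bound.

For the lower bound, let $\boldsymbol\epsilon=\mathbf y-Xw^*$ and $\Pi=\mathbf 1[A\le C\brho]$. Jensen's inequality and Assumption~\ref{ass}B give
\[
\EE\,q_k(r_k)\ge\EE\,q_k(Q_{0:k}\mathbf y)\ge\EE\,q_k(Q_{0:k}\boldsymbol\epsilon).
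\]
Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the covariance of $Q_{0:k}\boldsymbol\epsilon$ dominates $\sigma^2e^{-C\brho\tau}\Pi$. As $q_k$ is positive semidefinite, Lemma~\ref{lem:mass} yields
\[
\EE\,q_k(r_k)\ge\sigma^2e^{-C\brho\tau}\Big(\frac1n\sum_ib_k(i)\Pi_{ii}-\frac{\tr(B_k\Pi)}{n^2}\Big)\ge\sigma^2e^{-C\brho\tau}\Big(\frac18-\frac1n\Big)\frac{\tr B_k}{n}.
\]
The second part of that lemma, together with $\lambda_a\le\brho$ for $a>m$, gives
\[
\frac{\tr B_k}{n}=\sum_a\lambda_a^2\frac{\|Q_{k+1:t}z_a\|^2}{n}\ge\frac18\sum_{a\in\cA}\lambda_a^2e^{-C(\lambda_a+\brho)s_k}\gtrsim e^{-C\brho\tau}\sum_a\lambda_a^2e^{-C\lambda_as_k}.
\]
Substituting into \eqref{eq:exact} finishes the proof.
\end{proof}

\section{Conclusion and Discussion}
We have bounded the fluctuation error of multi-pass SGD from both sides, for arbitrary spectra and without logarithmic losses. At bounded signal-to-noise ratio, the bounds determine the risk of constant-stepsize SGD in terms of the risk of GD. Some questions remain.

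\paragraph{The noiseless case.}
Our lower bounds on the fluctuation error are proportional to $\sigma^2$. Outside Corollary~\ref{cor:poly}, we do not claim sharpness when the signal dominates the noise. Under Assumption~\ref{ass}C$'$, we do not know whether the factor $\chi\log(1/\delta)$ in $\beta^2$ is needed.

\paragraph{Exponents and general schedules.}
When $\rho\tau\gg1$, we determine the rate of exponential decay only up to a constant. Also, the two bounds of Theorem~\ref{thm:sched} need not match if both the schedule and the spectrum are arbitrary.

\paragraph{Sampling without replacement.}
Formula \eqref{eq:exact} relies on independent indices. The second question of \citet{zou2022}, on shuffled SGD, is not addressed here.

\appendix
\section{Properties of the Design}\label{app:design}
We use the inequalities of Bernstein, Hanson--Wright and Dudley, and the singular value bounds for matrices with independent sub-Gaussian rows \citep{vershynin2018}. We also use the following estimate of \citet{bartlett2020}. For fixed summable weights $\tilde\lambda_a\ge0$, with probability at least $1-2e^{-cn}$,
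\begin{equation}\label{eq:bllt}
\Big(\frac1C\sum_a\tilde\lambda_a-Cn\max_a\tilde\lambda_a\Big)I\preceq\sum_a\tilde\lambda_az_az_a^\top\preceq C\Big(\sum_a\tilde\lambda_a+n\max_a\tilde\lambda_a\Big)I .
\end{equation}

Let $Z=(z_1,\dots,z_m)$ and $A_{>m}=\sum_{a>m}\lambda_az_az_a^\top/n$. Let $\cV$ be the orthogonal complement of the columns of $Z$, and let $\cV_a$ be the orthogonal complement of $\{z_b:b\le m,\ b\ne a\}$. Put
\[
\Gamma_a=\max_\theta\big|\mathbf 1[A^{(a)}\le\theta]\,z_a\big|_4\ \ge|z_a|_4 .
\]
Finally, let $N=\lfloor n^{1/10}\rfloor\le m$. Split $x_i=x_i^{\rm h}+x_i^{\rm t}$, where $x_i^{\rm h}$ keeps the first $N$ coordinates.

\begin{lemma}\label{lem:event}
The event $\cG$ on which the following hold has probability at least $1-\exp(-cn^{1/10})$.
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item $\frac n2I\preceq Z^\top Z\preceq2nI$, each row of $Z$ has squared norm at most $n/4$, and $\|A_{>m}\|\lesssim\brho$.
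\item $A^{(a)}\succeq2\nu I$ for all $a$, where $\nu=c\rho$.
\item $\Gamma_a\lesssim1$ for $a\le m$, and $\sum_{a>m}\lambda_a^q\Gamma_a^2\lesssim\sum_{a>m}\lambda_a^q$ for $q=1,2$.
\item Let $\cA$ be the set of $a$ such that $\|z_a\|^2\le2n$ and the projection of $z_a$ onto $\cV_a$ has squared norm at least $n/2$. Then $\cA\supseteq[m]$ and $\sum_{a\in\cA,\,a>m}\lambda_a^2\ge\frac12\sum_{a>m}\lambda_a^2$.
\item For all $i$, $\|x_i^{\rm t}\|^2\lesssim\tr(H)$ and $\sum_{a\le N}z_a(i)^2\lesssim N$.
\item For all symmetric $B$, $\frac1n\sum_i\big((x_i^{\rm h})^\top Bx_i^{\rm h}\big)^2\lesssim\tr(H)\tr(BHB)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(G1) For large $L$, the three claims follow from the singular value bounds, Bernstein's inequality and \eqref{eq:bllt}, respectively.

(G2) Apply \eqref{eq:bllt} to the weights $\min\{\lambda_a,\lambda_{Ln}\}$, once on the odd indices and once on the even indices. Each class has total weight at least $\frac12((Ln-1)\lambda_{Ln}+n\rho)$ and maximal weight $\lambda_{Ln}$. For large $L$, both matrices therefore dominate $cn\rho I$. Every $nA^{(a)}$ dominates one of the two.

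(G3) Let $\Pi$ be a fixed orthogonal projector and $g$ a standard Gaussian vector in $\RR^n$. By symmetrization and the contraction principle \citep[Lemmas 6.3 and 4.6]{ledoux1991}, the $L^p$ norm of any seminorm of $z_a$ is at most $C$ times the $L^p$ norm of the same seminorm of $g$. The function $|\Pi g|_4$ is $n^{-1/4}$-Lipschitz and has mean at most $3^{1/4}$. By Gaussian concentration, its $L^p$ norm is $O(1)$ for $p=\sqrt n$.

The matrix $A^{(a)}$ is independent of $z_a$, and the maximum defining $\Gamma_a$ involves at most $n+1$ projectors. Hence $\|\Gamma_a\|_{L^p}\lesssim(n+1)^{1/p}\lesssim1$. Minkowski's and Markov's inequalities give (G3) with failure probability at most $ne^{-c\sqrt n}$.

(G4) The inclusion $\cA\supseteq[m]$ follows from (G1). For $a>m$, the space $\cV_a=\cV$ is independent of $z_a$ and has dimension at least $n-m$. By the Hanson--Wright inequality, $a\notin\cA$ with probability at most $Ce^{-cn}$. Apply Markov's inequality to $\sum_{a>m,\,a\notin\cA}\lambda_a^2$.

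(G5) Since $\lambda_{N+1}\le\tr(H)/N$, Bernstein's inequality gives failure probability at most $Cne^{-cN}$.

(G6) A product of four coordinates of $z$ has $L^N$ norm $O(N^2)$. By the Marcinkiewicz--Zygmund inequality, its empirical mean deviates from its expectation by $O(N^{5/2}/\sqrt n)=O(N^{-2})$ in $L^N$. So, except with probability $N^4e^{-N}$, all fourth moments of the first $N$ coordinates have empirical error $O(N^{-2})$.

Let $\tilde B=(\sqrt{\lambda_a\lambda_b}B_{ab})_{a,b\le N}$. The population value of the left side of (G6) is at most $(\tr\tilde B)^2+C\|\tilde B\|_F^2$. The empirical error is at most $CN^{-2}(\sum_{a,b}|\tilde B_{ab}|)^2\le C\|\tilde B\|_F^2$. Finally, $(\tr\tilde B)^2\le\tr(H)\tr(BHB)$ by Cauchy--Schwarz, and $\|\tilde B\|_F^2\le\lambda_1\tr(BHB)$.
\end{proof}

We record two consequences. First, by (G3),
\begin{equation}\label{eq:norms}
\big|(\|x_i\|^2)_i\big|_2\le\sum_a\lambda_a|z_a|_4^2\lesssim\tr(H).
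\end{equation}
In particular $\|A\|=\|\Sigma\|\lesssim\tr(H)$, so $\eta_k\|A\|\le1/4$.

Second, let $X_-$ be $X$ with any one row removed, and let $\Sigma_-=X_-^\top X_-/n$. Then
\begin{equation}\label{eq:dom}
H\preceq8\Sigma_-+C\brho I\preceq8\Sigma+C\brho I .
\end{equation}
To see this, split a vector as $v=v_1+v_2$, where $v_1$ keeps the first $m$ coordinates. By (G1), removing a row from $Z$ leaves $Z_-^\top Z_-\succeq\frac n4I$. Thus
\[
\|v\|_H^2\le\tfrac4n\|X_-v_1\|^2+\lambda_m\|v\|^2\le\tfrac8n\|X_-v\|^2+(8\|A_{>m}\|+\lambda_m)\|v\|^2 .
\]

\section{Risk Bounds for the Fluctuation Error}
\subsection{Proof of Lemma~\ref{lem:fourth}}
Let $\Pi^\perp=\mathbf 1[\Sigma\le\brho]$, $\Pi=I-\Pi^\perp$ and $B^\circ=\Pi B\Pi$. By \eqref{eq:dom}, $\Pi H\Pi\preceq C\Sigma$ and $\|\Pi^\perp H^{1/2}\|^2\lesssim\brho$. By (G5) and \eqref{eq:rho},
\[
\|\Pi^\perp x_i\|^2\lesssim\|x_i^{\rm t}\|^2+N\brho\lesssim\tr(H).
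\]
Since $B$ is symmetric,
\[
x_i^\top Bx_i=(x_i^{\rm h})^\top B^\circ x_i^{\rm h}+(x_i^{\rm t})^\top B^\circ(x_i+x_i^{\rm h})+(\Pi^\perp x_i)^\top B(x_i+\Pi x_i).
\]
Square and average over $i$. For the first term use (G6). For the other two use Cauchy--Schwarz, the bounds on $\|x_i^{\rm t}\|$ and $\|\Pi^\perp x_i\|$, and $\frac1n\sum_ix_i^{\rm h}(x_i^{\rm h})^\top\preceq2H$, which follows from (G1). This gives
\[
|\cD(B)|_2^2\lesssim\tr(H)\big[\tr(B^\circ HB^\circ)+\tr(B^\circ\Sigma B^\circ)+\tr(B\Sigma B)+\tr(B\Pi\Sigma\Pi B)\big].
\]
Each term in the bracket is $O(\tr(B\Sigma B))$, because $\Pi H\Pi\preceq C\Sigma$ and $\Pi\Sigma\Pi\preceq\Sigma$.\qed

\subsection{Proof of Lemma~\ref{lem:env}}
In this subsection, operators on the feature space are restricted to the range of $\Sigma$. For $T\in\{\Sigma,\Sigma'\}$ and $0<\gamma\le2c/\tr(H)$, define
\[
\cR(S)=\gamma^2\sum_{j\ge0}(I-\gamma T)^jS(I-\gamma T)^j,\qquad W=\cD\circ\cR\circ\cS .
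\]
The entries of $W$ are $W_{il}=\frac{\gamma^2}{n}\sum_j(x_i^\top(I-\gamma T)^jx_l)^2\ge0$.

\begin{lemma}\label{lem:W}
On $\cG$, $\|W\|\le1/2$.
\end{lemma}
\begin{proof}
For $u\in\RR^n$, the matrix $B=\cR(\cS(u))$ solves $TB+BT-\gamma TBT=\gamma\cS(u)$. Taking the inner product with $B$ gives
\[
\gamma\la u,Wu\ra_n=2\tr(BTB)-\gamma\tr(TBTB)\ge\tr(BTB)\ge\tfrac12\tr(B\Sigma B).
\]
By Lemma~\ref{lem:fourth}, $|Wu|_2^2=|\cD(B)|_2^2\le C\gamma\tr(H)\,|u|_2|Wu|_2$. The claim follows when the constant $c$ in the stepsize condition is small.
\end{proof}

We now dominate the covariance by a stationary one, as is standard for single-pass SGD \citep{jain2017}. Take $T=\Sigma'$ and $\gamma=\max_k\eta_k'$, and put
\[
\bar u=\sum_{j\ge0}W^j\bar g,\qquad \bar E=\cR(\cS(\bar u)).
\]
Then $\bar u\ge0$, $|\bar u|_2\le2|\bar g|_2$ and $\bar u=\bar g+\cD(\bar E)$. The matrix function
\[
\Psi(h)=(I-h\Sigma')\bar E(I-h\Sigma')+h^2\cS(\bar u)
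\]
is quadratic in $h$ with a positive semidefinite leading coefficient, and $\Psi(0)=\Psi(\gamma)=\bar E$. So $\Psi(h)\preceq\bar E$ on $[0,\gamma]$.

Suppose that $E_k\preceq\alpha_k\bar E$, which holds for $k=0$. By \eqref{eq:rec}, $u_k\le\alpha_k(\bar g+\cD(\bar E))=\alpha_k\bar u$. By \eqref{eq:rec} again, $E_{k+1}\preceq\alpha_{k+1}\Psi(\eta_k')\preceq\alpha_{k+1}\bar E$. Induction completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:gd}}
Let $\mathbf y^*=Xw^*$. Since $Q_{0:k}=\sqrt{\alpha_k}\,Q'_{0:k}$ and $\|Q'_{0:k}\|\le1$,
\[
g_k(i)\le\alpha_k\big[\sigma^2+\EE(Q'_{0:k}\mathbf y^*)(i)^2\big].
\]
Under C, the last expectation equals $\omega^2\|P'_{0:k}x_i\|^2\le\omega^2\|x_i\|^2$, and \eqref{eq:norms} finishes the proof.

Under C$'$, let $R(i)=\max_{k\le t}(Q'_{0:k}\mathbf y^*)(i)^2$. We claim that for fixed $w^*$ and $2\le p\le n$,
\begin{equation}\label{eq:R}
\|R(i)\mathbf 1_\cG\|_{L^p(X)}\lesssim p\,\chi\,\|w^*\|_H^2 .
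\end{equation}
Given this, take $\bar g=\sigma^2+\EE_{w^*}R$. By Minkowski's inequality, $|\EE_{w^*}R|_2\mathbf 1_\cG$ has $L^p$ norm $O(p\chi\,\EE\|w^*\|_H^2)$. Markov's inequality with $p=\max\{2,\log(1/\delta)\}$ then proves the lemma.

To prove \eqref{eq:R}, we compare with GD run without sample $i$, a device also used by \citet{lin2025}. Factor $A'=YY^\top$, and let $\zeta^\top$ be the $i$-th row of $Y$. Let $\theta_0=0$ and $\theta_{k+1}=\theta_k+\eta_k'Y^\top(\mathbf y^*-Y\theta_k)$, so that $\mathbf y^*-Y\theta_k=Q'_{0:k}\mathbf y^*$. Let $\theta_k^-$ follow the same recursion with row $i$ removed, and put $d_k=\mathbf y^*(i)-\zeta^\top\theta_k^-$. Then
\[
\theta_{k+1}-\theta_{k+1}^-=(I-\eta_k'Y^\top Y)(\theta_k-\theta_k^-)+\eta_k'd_k\zeta ,
\]
and hence
\[
(Q'_{0:k}\mathbf y^*)(i)=d_k-\sum_{j<k}\Big[\eta_j'\,\zeta^\top\prod_{j<l<k}(I-\eta_l'Y^\top Y)\,\zeta\Big]d_j .
\]
The weights in brackets are nonnegative. Their sum telescopes and is at most $\zeta^\top(Y^\top Y)^\dagger\zeta\le1$. Thus $R(i)\le4\max_kd_k^2$.

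Let $X_-$ and $\mathbf y_-^*$ omit row $i$, and let $A_-=X_-X_-^\top/n$. The matrices $A'$ and $A$ agree off the diagonal, so $d_k=x_i^\top(w^*-v_k)$, where
\[
v_k=\frac1nX_-^\top\phi_k(A_-)\mathbf y_-^*,\qquad \phi_k(\mu)=\sum_{j<k}\eta_j'\prod_{l<j}\big(1-\eta_l'(\mu-\nu)\big).
\]
The vectors $v_k$ do not depend on $x_i$. Let $\cG_i\supseteq\cG$ be the event that the first inequality in \eqref{eq:dom} holds and $2\nu I\preceq A_-\preceq C\tr(H)I$. It depends only on $X_-$.

On $\cG_i$, for each eigenvalue $\mu$ of $A_-$, the sequence $\phi_k(\mu)$ is nonnegative, nondecreasing, and at most $2\min\{\tau,1/\mu\}$. In particular $(\phi_k-\phi_l)^2\le\phi_k^2-\phi_l^2$ for $l\le k$. Therefore
\[
\|v_k-v_l\|_H^2\lesssim h_k-h_l,\qquad h_k:=\frac1n(\mathbf y_-^*)^\top A_-(A_-+\brho I)\phi_k(A_-)^2\mathbf y_-^* .
\]
Since $\mu\gtrsim\rho$, we have $\mu(\mu+\brho)\phi_t(\mu)^2\le4+4\brho\min\{\tau,1/\mu\}\lesssim\chi$. So $h_t\lesssim\chi\|\mathbf y_-^*\|^2/n$.

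Conditionally on $X_-$, the process $x_i^\top v_k$ starts at zero and has sub-Gaussian increments for the metric $C|h_k-h_l|^{1/2}$. Its covering number at scale $\varepsilon$ is at most $1+Ch_t/\varepsilon^2$. By Dudley's inequality, $\max_k(x_i^\top v_k)^2$ has conditional $L^p$ norm $O(ph_t)$. Finally, $\|\mathbf y_-^*\|^2/n$ has $L^p$ norm $O(\|w^*\|_H^2)$ for $p\le n$ by Bernstein's inequality, and $(x_i^\top w^*)^2$ has $L^p$ norm $O(p\|w^*\|_H^2)$. This proves \eqref{eq:R}.\qed

\subsection{Proof of Lemma~\ref{lem:rankone}}
Let $\Gamma=\max_\theta|\mathbf 1[M_0\le\theta]v|$, and define
\[
f_j(\mu)=\prod_{l<j}(1-\gamma_l\mu),\qquad h_j(\mu)=\prod_{j\le l<J}(1-\gamma_l\mu).
\]
Since $M\succeq vv^\top$, the vector $v$ lies in the range of $M$ and $v^\top M^\dagger v\le1$. Define a probability measure $\pi$ as follows. For each pair $(\mu,e)$ with $\mu>0$ in an orthonormal eigendecomposition of $M$, put mass $(v^\top e)^2/\mu$ at $\mu$. Put the remaining mass at $0$.

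The numbers $p_j=\int f_j\,d\pi$ satisfy $p_0=1$, $p_j\ge0$ and $p_j-p_{j+1}=\gamma_jv^\top f_j(M)v\ge0$. Since $\sum_{j<J}\gamma_jf_j(\mu)\le\min\{s,1/\mu\}$,
\begin{equation}\label{eq:pbar}
\bar p:=\frac1s\sum_{j<J}\gamma_jp_j\le\int\frac{2\,d\pi}{1+s\mu}=2\big(1-v^\top(M+s^{-1}I)^{-1}v\big)=\frac{2}{1+v^\top(M_0+s^{-1}I)^{-1}v}.
\end{equation}
The last step is the Sherman--Morrison formula.

We have $f_{j+1}(M)v=(I-\gamma_jM_0)f_j(M)v-(p_j-p_{j+1})v$. Unrolling this recursion gives
\[
f_J(M)v=h_0(M_0)v-\sum_{j<J}(p_j-p_{j+1})h_{j+1}(M_0)v .
\]
Let $\ell$ be the first index with $\gamma_0+\dots+\gamma_\ell\ge s/2$. Since $(p_j)$ is nonincreasing, $p_\ell\le2\bar p$. Summation by parts over $j<\ell$ yields
\[
f_J(M)v=p_\ell h_\ell(M_0)v-\sum_{\ell\le j<J}(p_j-p_{j+1})h_{j+1}(M_0)v-\sum_{j<\ell}\gamma_jp_j\,M_0h_{j+1}(M_0)v .
\]

Each $h_j$ is nonincreasing on $[0,\|M\|]$ with values in $[0,1]$. Integrating over its level sets gives $|h_j(M_0)v|\le\Gamma$.

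For $j<\ell$, the function $\mu h_{j+1}(\mu)$ is at most $\mu e^{-\mu s/2}\le1/s$. It is also log-concave, so its upper level sets are intervals. The spectral projector onto an interval is a difference of two projectors of the form $\mathbf 1[M_0\le\theta]$. Hence $|M_0h_{j+1}(M_0)v|\le2\Gamma/s$.

Altogether $|f_J(M)v|\le2p_\ell\Gamma+2\bar p\,\Gamma\le6\bar p\,\Gamma$, and \eqref{eq:pbar} completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:kernel}}
For $j=k$ the claim follows from (G3). Otherwise, apply Lemma~\ref{lem:rankone} with the norm $|\cdot|_4$, the matrix $M_0=A^{(a)}-\nu I\succeq0$, the vector $v=\sqrt{\lambda_a/n}\,z_a$, and the stepsizes $\eta_l'$. Their sum $s'$ is at least $s$.

For $a>m$ we obtain $|Q'_{j:k}z_a|_4\le12\Gamma_a$. This suffices by (G3), since $\lambda_a\le\brho$.

For $a\le m$, let $\tilde z$ be the projection of $z_a$ onto $\cV_a$. By (G4) and (G1), $\|\tilde z\|^2\ge n/2$ and $\tilde z^\top M_0\tilde z\le\tilde z^\top A_{>m}\tilde z\lesssim\brho\|\tilde z\|^2$. By Cauchy--Schwarz,
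\[
v^\top(M_0+I/s')^{-1}v\ge\frac{(v^\top\tilde z)^2}{\tilde z^\top(M_0+I/s')\tilde z}\gtrsim\frac{\lambda_a}{\brho+1/s}.
\]
Hence $|Q'_{j:k}z_a|_4\lesssim\min\{1,(\brho+1/s)/\lambda_a\}$. Summing over $a$ gives the claim for $Q'$. The same argument with $\nu$ replaced by $0$ gives it for $Q$.\qed

\subsection{Proof of Lemma~\ref{lem:mass}}
Suppose that $\|u\|^2\le2$, and that an orthogonal projection $v$ of $u$ satisfies $\|v\|^2\ge1/2$ and $v^\top Av\le\theta\|v\|^2$. For $\Pi=\mathbf 1[A\le16\theta]$ we have $\|(I-\Pi)v\|\le\|v\|/4$. Thus
\[
\|v\|^2=u^\top v\le\|\Pi u\|\|v\|+\|u\|\|v\|/4,
\]
which gives $\|\Pi u\|^2\ge1/8$.

For $u=e_i$, project onto $\cV$. By (G1), $e_i^\top Z(Z^\top Z)^{-1}Z^\top e_i\le1/2$, and we may take $\theta=\|A_{>m}\|$. For $u=z_a/\sqrt n$ with $a$ in the set $\cA$ of (G4), project onto $\cV_a$ and take $\theta=2\lambda_a+\|A_{>m}\|$.\qed

\subsection{Completing the Analysis: Proof of Theorem~\ref{thm:const}}
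\paragraph{The lower bound in \eqref{eq:main}.}
This follows from Theorem~\ref{thm:sched}, because
\[
\eta\sum_{j<t}\lambda^2e^{-C\lambda\eta j}\ge\int_0^\tau\lambda^2e^{-C\lambda s}\,ds\gtrsim\lambda\min\{1,\tau\lambda\}.
\]

\paragraph{The upper bound in \eqref{eq:main}.}
For $0<\lambda\le1/\eta$ we have
\begin{equation}\label{eq:sum}
\eta\sum_{j<t}\min\Big\{\lambda,\ \brho+\frac1{\eta j}\Big\}^2\lesssim\min\{\tau\lambda^2,\ \lambda+\tau\brho\lambda\}\le(1+\tau\brho)\,\lambda\min\{1,\tau\lambda\}.
\end{equation}
So Theorem~\ref{thm:sched} gives $\Fl\lesssim(\sigma^2+\beta^2)\eta\,\Phi(\tau)(1+\tau\brho)e^{-c\rho\tau}$. If $\tau$ is regular, then $1+\tau\brho\lesssim1+\tau\rho$, and the exponential absorbs this factor.

If $\tau$ is not regular, then $\tau\lambda_m>1$ and $\brho\lesssim\lambda_m$. Hence
\[
\tr(H)\le\sum_{a\le m}\lambda_a+n\brho\lesssim\sum_{a\le m}\lambda_a\le\Phi(\tau).
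\]
By \eqref{eq:b}, \eqref{eq:dom} and $x_i^\top\Sigma^\dagger x_i\le n$,
\[
\eta'\sum_{k<t}b_k'(i)\lesssim x_i^\top(\Sigma+\brho I)(\Sigma')^{-1}x_i\lesssim\|x_i\|^2+n\brho .
\]
By \eqref{eq:norms} and \eqref{eq:rho}, this vector has $|\cdot|_2$ norm $O(\tr H)=O(\Phi(\tau))$. Now apply \eqref{eq:upper}.

\paragraph{The bound \eqref{eq:snr}.}
Both algorithms are linear in $\mathbf y$, and the noise is centered and independent of $w^*$. So $\Fl$ is the sum of its values at $\omega=0$ and at $\sigma=0$. The former is bounded by \eqref{eq:main}, and we may assume that $\sigma=0$.

Let $P=I-\eta\Sigma$, and let $K_j$ be the matrix with entries $\frac{\eta^2}n(x_i^\top P^jx_l)^2$. Then $W=\sum_jK_j$ has norm at most $1/2$, by Lemma~\ref{lem:W} with $T=\Sigma$ and $\gamma=\eta$. Unrolling \eqref{eq:rec} gives
\begin{equation}\label{eq:volterra}
u_k\le g_k+\sum_{j<k}K_ju_{k-1-j},\qquad g_k(i)=\omega^2\|P^kx_i\|^2 .
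\end{equation}

We first construct a matrix $\tilde W$ of bounded norm that dominates every $(j+1)K_j$ entrywise. Let $\Delta_h(p)=(h+1)p^h-hp^{h-1}$, and set
\[
\tilde W_{il}=\frac{\eta^2}n\sum_{h\ge0}\big(x_i^\top\Delta_h(P)x_l\big)^2 .
\]
Since $\sum_{h\le j}\Delta_h(p)=(j+1)p^j$, Cauchy--Schwarz gives $(j+1)K_j\le\tilde W$ entrywise. For $p\in[1/2,1]$ we have $|\Delta_h(p)|\le3p^{h/2}$. Work in an eigenbasis of $P$ on the range of $\Sigma$, with eigenvalues $p_e$. Then
\[
\la u,\tilde Wu\ra_n=\eta^2\sum_{e,f}\cS(u)_{ef}^2\sum_h\Delta_h(p_e)\Delta_h(p_f)\le18\eta^2\sum_{e,f}\frac{\cS(u)_{ef}^2}{1-p_ep_f}=18\la u,Wu\ra_n .
\]
The matrix $\tilde W$ is symmetric with nonnegative entries, so its norm equals its largest eigenvalue. Thus $\|\tilde W\|\le9$.

Put $G=\sum_{k\le t}g_k$, $U=\sum_{k\le t}u_k$ and $V=\max_{k\le t}(k+1)u_k$. The sequence $g_k$ is nonincreasing, and $k+1=(j+1)+(k-j)$. So \eqref{eq:volterra} gives
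\[
U\le G+WU,\qquad V\le G+\tilde WU+WV .
\]
It follows that $|U|_2+|V|_2\lesssim|G|_2$. By \eqref{eq:rec} and \eqref{eq:norms},
\[
\tr(\Sigma E_t)\le|u_t|_2\lesssim|G|_2/t,\qquad \tr(E_t)\le\eta^2\big\la U,(\|x_i\|^2)_i\big\ra_n\lesssim\eta|G|_2 .
\]
With \eqref{eq:dom}, we obtain $\Fl\lesssim(\brho+1/\tau)\,\eta|G|_2$.

Suppose that $\tau\brho\le1$. We have $g_k=\omega^2\sum_a\lambda_a(Q_{0:k}z_a)^2$ and $G\le2\sum_{k<t}g_k$. Lemma~\ref{lem:kernel} with $q=1$ and \eqref{eq:sum} give $\eta|G|_2\lesssim\omega^2\sum_a\min\{1,\tau\lambda_a\}$. Hence $\Fl\lesssim\omega^2\sum_a\min\{\lambda_a,1/\tau\}$.

Suppose that $\tau\brho>1$. We have $\eta G(i)\le\omega^2x_i^\top\Sigma^\dagger x_i\le\omega^2n$. By \eqref{eq:rho}, $\Fl\lesssim\omega^2n\brho\lesssim\omega^2\sum_a\min\{\lambda_a,\brho\}$.\qed

\section{Proof of Corollaries}
\subsection{Proof of Corollary~\ref{cor:risk}}
The upper bound follows from \eqref{eq:decomp} and \eqref{eq:main}. So does the lower bound when $\tau$ is regular, since then $\brho\tau\lesssim1+\rho\tau$.

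For the remaining case, write $\hat w_t=X^\top\phi(A)\mathbf y/n$, where $\phi(\mu)=(1-(1-\eta\mu)^t)/\mu\ge1/(\mu+1/\tau)$. Put $\kappa=\brho+1/\tau$. By Lemma~\ref{lem:mass}, the variance error of GD satisfies, for every $\tau$,
\begin{equation}\label{eq:var}
\mathrm{Var}:=\frac{\sigma^2}{2n^2}\sum_a\lambda_a^2\|\phi(A)z_a\|^2\gtrsim\frac{\sigma^2}{n}\sum_{a\le m}\min\{1,\lambda_a/\kappa\}^2 .
\end{equation}
If $\tau$ is not regular, then $\kappa\lesssim\lambda_m$. Hence $\EE\,\cE(\hat w_t)\ge\mathrm{Var}\gtrsim\sigma^2\ge\sigma^2\eta\,\Phi(\tau)$, and the lower bound follows from $\Fl\ge0$.\qed

\subsection{Proof of Corollary~\ref{cor:sched}}
In both parts $\brho\lesssim1/\tau\le1/s_k$. So we may drop $\brho$ and the exponential prefactors from Theorem~\ref{thm:sched}.

(a) Put $j=t-k$. Then $\eta_k\eqsim(\tau/t)(j/t)^p$. Also $s_k\eqsim\tau(j/t)^{p+1}$ for $j\ge2$, and $s_k=0$ for $j=1$. For an eigenvalue $\lambda>0$, let $J=t\min\{1,(\tau\lambda)^{-1/(p+1)}\}$. We have $J\ge1$, because $\tau\lambda\le t$. In both bounds of Theorem~\ref{thm:sched}, the indices $j\le J$ contribute the order of
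\[
\lambda^2\sum_{j\le J}\eta_{t-j}^2\eqsim\frac{(\tau\lambda)^2}{t}\Big(\frac Jt\Big)^{2p+1}=\frac1t\min\big\{(\tau\lambda)^2,(\tau\lambda)^{1/(p+1)}\big\}.
\]
Indices $j>J$ exist only if $\tau\lambda>1$. They add at most $C\sum_{j>J}j^{-2}\lesssim1/J=(\tau\lambda)^{1/(p+1)}/t$ to the upper bound.

(b) Split the sums over $a$ at $a\eqsim(1+s)^{1/(1+r)}$. Both $\sum_a\min\{\lambda_a,1/s\}^2$ and $\sum_a\lambda_a^2e^{-C\lambda_as}$ are of order $(1+s)^{-(1+2r)/(1+r)}$.\qed

\subsection{Proof of Corollary~\ref{cor:poly}}
The rate for GD is known \citep{zou2022,lin2025}. We include a short argument so that it holds on $\cG$, uniformly in $\eta$ and $t$. We have $\EE\,\cE(\hat w_t)=\mathrm{Bias}+\mathrm{Var}$, where
\[
\mathrm{Bias}=\frac{\omega^2}2\tr\big(H(I-\eta\Sigma)^{2t}\big),\qquad \mathrm{Var}=\frac{\sigma^2}{2n}\tr\big(H\Sigma\,\phi(\Sigma)^2\big).
\]

\emph{Upper bounds.} On the spectrum of $\Sigma$, $(1-\eta\mu)^{2t}\le\kappa/(\kappa+\mu)$ and $\mu\phi(\mu)^2\le2\tau\kappa/(\kappa+\mu)$. By \eqref{eq:dom}, $\Sigma+\kappa I\succeq c(H+\kappa I)$. Therefore
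\[
\EE\,\cE(\hat w_t)\lesssim\Big(\omega^2+\frac{\sigma^2\tau}n\Big)\sum_a\min\{\lambda_a,\kappa\}.
\]
Here $\brho\eqsim n^{-1-r}$. For $1\le\tau\le n^{1+r}$ we thus have $\kappa\eqsim1/\tau$, and the sum is of order $\tau^{-r/(1+r)}$.

\emph{Lower bounds.} For $\tau\ge1$, \eqref{eq:var} gives $\mathrm{Var}\gtrsim\sigma^2\min\{\tau^{1/(1+r)}/n,\,1\}$. For the bias, note that $(I-\eta\Sigma)^{2t}\succeq I-2\tau\Sigma$ and $\Sigma_{aa}\le\lambda_a\Gamma_a^2$. Let $c$ be small. If $\tau\le c/\lambda_m$, then (G3) gives
\[
\mathrm{Bias}\ge\frac{\omega^2}2\sum_{a:\,\lambda_a\le c/\tau}\big(\lambda_a-2\tau\lambda_a^2\Gamma_a^2\big)\gtrsim\omega^2\sum_{a:\,\lambda_a\le c/\tau}\lambda_a\gtrsim\omega^2(1+\tau)^{-r/(1+r)}.
\]
If $\tau>c/\lambda_m$, we use that $\Sigma$ has rank at most $n$. This gives $\mathrm{Bias}\ge\frac{\omega^2}2\sum_{a>n}\lambda_a\gtrsim\omega^2\tau^{-r/(1+r)}$. These bounds prove all the claims about GD. By \eqref{eq:decomp}, they also prove the claims about SGD outside $1\le\tau\le n^{1+r}$.

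\emph{SGD.} For $1\le\tau\le n^{1+r}$ we have $\Phi(\tau)\eqsim1$ and $\brho\tau\lesssim1$. Theorem~\ref{thm:const} gives
\[
\sigma^2\eta\lesssim\Fl\lesssim\sigma^2\eta+\omega^2\tau^{-r/(1+r)}.
\]
Adding the risk of GD completes the proof.\qed

\end{document}
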